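# The Intransitivity of Simplicity Bias in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network trained on several fully predictive features often uses one and ignores the rest. Shah et al. call this extreme Simplicity Bias (SB), and much later work seeks a measure of simplicity that predicts the winner. We ask whether such a measure can exist. We study one-hidden-layer ReLU networks with fixed output weights, trained by gradient flow from small random initialization on concatenations of linear and slab blocks, and prove four results:

(i) SB can be cyclic. There are three blocks, each learned perfectly on its own, such that the first is used to the exclusion of the second, the second to the exclusion of the third, and the third to the exclusion of the first.

(ii) An ignored coordinate can decide the winner. Shifting one noise coordinate slightly towards the label makes the network abandon a linear feature for a slab feature.

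(iii) Every preference pattern occurs. For any assignment of a winner to each nonempty subset of $n$ blocks, there are $n$ three-dimensional blocks that realize it.

(iv) One selection rule explains all three effects. Slab features are ranked by their second moment on the decision boundary of the class-mean classifier, and this boundary depends on every block present.

The results hold for the hinge and logistic losses and persist for all time as the loss tends to zero.

## 1 Introduction

Shah et al. [1] introduced a modular way to study which features a network uses. They concatenate blocks that are independent given the label, train a network, and randomize one block at test time. Their networks typically depend on a single block, even when every block determines the label. Their explanation is that the simplest block wins, with simplicity measured by the number of linear pieces in the decision boundary.

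Later work has proposed other measures, but keeps the premise that each feature has a score and that the best score wins. This premise can be tested without choosing a measure. Say that block $A$ *beats* block $B$ if a network trained on their concatenation relies exclusively on $A$. If any score predicts the winner, this relation has no cycles. We show that it has cycles, for the architecture analyzed in [1, Theorem 1].

**Proposed datasets.** We use versions of the linear, noisy linear and 3-slab blocks of [1], together with many noise coordinates. Our smallest example has three blocks:

- `LIN` is a linear feature with a small fixed margin.
- `SLAB` is a pair of 3-slab coordinates.
- `MIX` is a half-size copy of `SLAB` together with an independent, very noisy linear coordinate.

**Observations from these datasets.** `LIN` beats `SLAB`, as [1] would predict. However, `SLAB` beats `MIX`, and `MIX` beats `LIN`. Each contest is decisive. Randomizing the winner gives accuracy exactly $1/2$, and randomizing the loser leaves accuracy exactly $1$.

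**Implications of cyclic SB.**

(i) *No measure of simplicity predicts the winner.* This covers every quantity computed from one block, including number of pieces, margin, minimum network norm, description length and time to learn.

(ii) *Test-time randomization can miss what decided training.* A coordinate with no effect on the final predictions can determine which feature is learned.

(iii) *Small experiments need not predict larger ones.* The winners on all proper subsets of a collection place no constraint on the winner on the whole collection.

**Summary.** We prove a selection rule that follows training from random initialization to infinite time. We then use it to show that feature selection can realize every choice function. To our knowledge, no earlier work exhibits intransitive feature preferences.

**Organization.** Section 2 discusses related work and Section 3 defines the setting. Section 4 gives the selection rule, the cycle and the decoy effect. Section 5 realizes arbitrary preferences, and Section 6 discusses limitations. Appendix A proves the selection rule.

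## 2 Related Work

**Feature reliance**: Hermann and Lampinen [2] and Scimeca et al. [3] observe consistent orderings of visual features. They relate these to decodability at initialization and to Kolmogorov complexity, respectively. Hermann et al. [4] describe features by predictivity and availability, and Marty et al. [5] by description length. Paren [6] reviews further measures. We show that even among fully predictive features an ordering need not exist.

**Provable simplicity bias**: Shah et al. [1] prove that a linear coordinate dominates a 3-slab coordinate after a few gradient steps. Morwani et al. [7] prove that infinite-width max-margin networks use only a linear coordinate when its margin is large. Lyu et al. [8] prove convergence to a linear classifier on symmetric separable data. They also show that three extra points can steer training to a suboptimal linear classifier. LaBonte and Muthukumar [9] prove that a strongly correlated linear shortcut suppresses an XOR feature under SGD. In all of these results the linear feature wins. Our Theorem 1(a) is an all-time result of the same kind, and it supplies one edge of the cycle.

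**Limits of implicit regularization**: Razin and Cohen [10], Dauber et al. [11] and Vardi and Shamir [12] give settings in which the solution found by gradient methods is not described by a norm, or by any nontrivial regularizer. These results concern the precise solution. They leave open the coarser possibility of an ordering that predicts which feature is used.

**Techniques and analogies**: The decoupling of neurons at small initialization is due to Maennel et al. [13]; see also [14]. The symmetry that drives neurons towards the class mean appears in [8]. Our splitting of a neuron's weights and our formula for the slab gradient parallel [1] and Glasgow's analysis of XOR [15]. Theorem 4 is modeled on the voting theorems of McGarvey [16] and Saari [17], and the term *decoy* comes from consumer choice [18]. The pattern of our cycle, with one contest decided by suppression and two by speed, follows the bacterial cycle of Kerr et al. [19].

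## 3 Preliminaries: Setup and Metrics

**Setting and metrics**: The label $y$ is uniform on $\{\pm1\}$. As in [1, Theorem 1], the network is $f(x)=\sum_{j=1}^k v_j\,\mathrm{ReLU}(w_j\cdot x)$. The output weights $v_j=s_j/\sqrt k$ are fixed, with independent uniform signs $s_j$. Hidden weights start as independent $\mathcal N(0,\alpha^2/(dk))$ variables, where $d$ is the number of noise coordinates. The loss is $\ell(t)=\max(0,1-t)$ or $\ell(t)=2\log(1+e^{-t})$. The factor $2$ only rescales time.

Put $\theta_j=\sqrt k\,w_j$, so that $f(x)=k^{-1}\sum_j s_j\,\mathrm{ReLU}(\theta_j\cdot x)$. A *trajectory* of gradient flow on $\mathbb E\,\ell(yf(x))$ is an absolutely continuous curve such that, for almost every $t$,
$$
\dot\theta_j=s_j\,\mathbb E[\,g\,y\,\chi_j\,x\,],\qquad g\in-\partial\ell(yf(x)),\quad \chi_j\in\partial\,\mathrm{ReLU}(\theta_j\cdot x). \tag{1}
$$
Any measurable choice of subgradients is allowed. In particular, Clarke subgradient flows are trajectories.

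### 3.1 Datasets

**Building blocks**: Fix a margin $\gamma\in(0,1)$. All step functions below have finitely many steps.

- A **linear coordinate** equals $y(\gamma+\zeta)$. It is *clean* if $\zeta=0$. It is *noisy* if $\zeta$ has a density on $[-1,1]$ that is an even step function, nonincreasing on $[0,1]$.
- A **slab pair** equals $(a\varepsilon,0)$ if $y=1$ and $(0,a\varepsilon)$ if $y=-1$, where $\varepsilon$ is a uniform sign. The amplitude $a\in[1,2]$ is either constant or an even step function of the variable $\zeta$ of one noisy coordinate.
- The **noise coordinates** $z$ are uniform on $[-1,1]^d$.

A slab pair of constant amplitude is the singleton 3-slab of [1] together with its copy for the opposite label. The copy lets a network without biases fit the feature on its own.

**Multi-dimensional datasets**: A dataset has $m$ linear coordinates, $n$ slab pairs and $d$ noise coordinates. The variables $y,\zeta_1,\dots,\zeta_m,\varepsilon_1,\dots,\varepsilon_n,z$ are independent. Its *design* consists of $m$, $n$, the laws of the $\zeta_l$ and the amplitudes. The design does not include $\gamma$ or $d$.

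A *block* is a set of linear coordinates and slab pairs. A slab pair shares a block with the coordinate that sets its amplitude, so distinct blocks are independent given $y$. Training on a collection of blocks means training on their concatenation with $z$.

Let $\mathcal X$ be the set of inputs in which each linear coordinate, each slab pair and $z$ lies in its own support, in any combination. It contains every input obtained by randomizing blocks.

**Definition 1 (Exclusive reliance).** Let $B$ be a set of coordinates that determines the label. The network *relies $\rho$-exclusively* on $B$ if, whenever $x,x'\in\mathcal X$ agree on $B$, the sign of $f(x)$ is the label encoded in $B$ and $|f(x)-f(x')|\le\rho|f(x)|$.

In the metrics of [1], the standard and $B^c$-randomized accuracies then equal $1$, and the $B$-randomized accuracy equals $1/2$. Randomizing $B^c$ changes every logit by a relative amount of at most $\rho$.

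## 4 Simplicity Bias (SB) is Cyclic and Depends on Ignored Features

### 4.1 Neural networks provably follow a context-dependent rule

The class-mean classifier $x\mapsto\mathbb E[yx]\cdot x$ is proportional to the sum of the linear coordinates. For small $\gamma$, its decision boundary is close to $\{\sum_l\zeta_l=0\}$. When some linear coordinate is noisy, define the *score* of slab pair $i$ by
$$
\lambda_i=\lim_{r\downarrow0}\frac1{2r}\,\mathbb E\Big[a_i^2\,\mathbf 1\Big\{\Big|\sum_{l}\zeta_l\Big|<r\Big\}\Big]>0. \tag{2}
$$

**Theorem 1 (Selection rule).** *Fix a design of one of the following types, and define the selected feature accordingly.*

*(a) There is exactly one linear coordinate, and it is clean. This coordinate is selected.*

*(b) Some linear coordinate is noisy, and slab pair $c$ satisfies $\lambda_c>\lambda_i$ for all $i\ne c$. Pair $c$ is selected.*

*(c) There is one slab pair and no linear coordinate. This pair is selected.*

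*There are $\gamma_0,C>0$, depending only on the design, with the following property. Fix $\gamma<\gamma_0$, and let $d\to\infty$ with $k=d^{o(1)}$ and $0<\alpha\le d^{-8}$. With probability at least $1-4e^{-k/32}-o(1)$ over the initialization, every trajectory satisfies:*

- *The loss tends to zero.*
- *At every time $t\ge\alpha d^2$, the network relies $C\gamma$-exclusively on the selected feature.*

The proof is in Appendix A. We say that training *selects* a block if this conclusion holds for a feature in that block.

**Remarks**: First, we describe the mechanism. Each neuron initially turns towards the class mean, and its weight in that direction grows linearly in time. A slab weight receives gradient only from examples near the neuron's kink. In case (a), the kink moves away from the data and the slab weights freeze. In case (b), the noisy coordinate keeps examples on the kink. The weight on pair $i$ then grows roughly like $t^{\lambda_i/\gamma}$, and the pair with the highest score takes over.

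Second, the score (2) involves the linear coordinates of all blocks. It is therefore not a property of one block.

Third, on any bounded time interval the reliance statement extends to online SGD with a small enough step size (Corollary 2 in Appendix A.3).

### 4.2 Three features form a cycle

Define the following fully predictive blocks:

- `LIN` is the clean linear coordinate $\gamma y$.
- `SLAB` is a slab pair of amplitude $2$.
- `MIX` is a slab pair of amplitude $1$ together with a noisy linear coordinate whose $\zeta$ is uniform on $[-1,1]$.

**Theorem 2 (Cycle).** *For all small enough $\gamma$, training on any one of these blocks selects it, and training on two of them gives:*

| Blocks present | Block selected |
|---|---|
| `LIN`, `SLAB` | `LIN` |
| `SLAB`, `MIX` | `SLAB` |
| `MIX`, `LIN` | `MIX` |

*Proof.* On their own, `LIN`, `MIX` and `SLAB` fall under cases (a), (b) and (c) of Theorem 1. The first row is case (a). The second row is case (b), with score $2$ for `SLAB` and $1/2$ for `MIX`. The third row is case (b) with a single slab pair. ∎

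**Corollary 1.** *Suppose that each block is assigned a real complexity, and that training on two fully predictive blocks never selects the strictly more complex one. Then `LIN`, `SLAB` and `MIX` have equal complexity.*

*Proof.* The three rows give a cycle of weak inequalities. ∎

Thus a measure that is consistent with training cannot even rank this linear feature as simpler than the slab that it beats.

### 4.3 An ignored coordinate can reverse SB

**Theorem 3 (Decoy).** *Let $\gamma$ be small enough. Take the dataset with blocks `LIN` and `SLAB`, on which training selects `LIN`. If one noise coordinate $z_1$ is replaced by $z_1+\gamma y$, then training selects `SLAB`.*

*Proof.* We have $z_1+\gamma y=y(\gamma+yz_1)$, and $yz_1$ is uniform on $[-1,1]$ and independent of $y$. This is a noisy linear coordinate, so case (b) applies. ∎

The change has total variation distance $\gamma/2$, and it adds linear signal to the data. Yet the resulting predictions depend on neither linear coordinate. Robustness changes as well. Before the shift, a perturbation of norm $2\gamma$ flips every prediction. After it, predictions withstand $\ell_2$ perturbations of a constant size independent of $\gamma$ and $d$, as shown in the proof of Theorem 1.

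## 5 Extreme Simplicity Bias (SB) can Realize Every Preference

Feature selection might still obey some weaker consistency rule. For example, a block that beats every other block in pairs might have to win when all are present. The next theorem excludes every rule of this kind.

**Theorem 4.** *Let $c$ be any map that assigns to each nonempty $I\subseteq[n]$ an element $c(I)\in I$. For all small enough $\gamma$, there are fully predictive three-dimensional blocks $B_1,\dots,B_n$ such that, for every nonempty $I$, training on $\{B_i:i\in I\}$ selects $B_{c(I)}$.*

*Proof.* Block $B_i$ consists of a noisy linear coordinate and a slab pair with amplitude $a_i(\zeta_i)$. Let the density $p_i$ of $\zeta_i$ be the equal mixture of the uniform densities on $[-1,1]$ and $[-3^{-i},3^{-i}]$. For nonempty $A\subseteq[n]$, let $p_A$ be the density of $\sum_{j\in A}\zeta_j$.

We first show that the functions $p_A$ are linearly independent on $(0,1)$. Each $p_A$ is an average of terms indexed by $D\subseteq A$. The term for $D$ is the density of a sum of independent centered uniform variables, with half-widths $3^{-j}$ for $j\in D$ and $1$ for $j\in A\setminus D$. It is piecewise polynomial, with breakpoints in $\mathbb Z+\{\sum_{j\in D}\pm3^{-j}\}$.

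The numbers $\sum_j e_j3^{-j}$ with $e_j\in\{0,\pm1\}$ are distinct and lie in $(-\frac12,\frac12)$. Hence $t_A=\sum_{j\in A}3^{-j}$ can be a breakpoint only of a term with $D=A$. It follows that $p_{A'}$ is polynomial near $t_A$ unless $A'\supseteq A$. The function $p_A$ itself is not polynomial near $t_A$, because its term with $D=A$ is positive just to the left of $t_A$ and zero to the right.

In a nontrivial linear combination of these functions, take $A$ maximal among the sets with nonzero coefficient. The combination is not polynomial near $t_A$, so it is nonzero. This proves independence.

Now fix $i$. Since $p_i>0$ on $[-1,1]$, the even functions $p_ip_A$ are linearly independent. Integration against them gives linearly independent functionals on even step functions. So there is an even step function $\varphi_i$ with
$$
\int\varphi_i\,p_i\,p_A=\mathbf 1\{c(A\cup\{i\})=i\}\qquad\text{for all nonempty }A\subseteq[n]\setminus\{i\}.
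$$
Set $a_i=(2+\eta\varphi_i)^{1/2}$, with $\eta>0$ so small that all amplitudes lie in $[1,2]$. In the dataset indexed by $I$, with $|I|\ge2$, the score of $i\in I$ is
$$
\lambda_i=\int a_i^2\,p_i\,p_{I\setminus\{i\}}=2p_I(0)+\eta\,\mathbf 1\{c(I)=i\}.
$$
Its unique maximizer is $c(I)$. For $|I|=1$ there is only one candidate. Apply Theorem 1(b) to each of these finitely many designs. ∎

In particular, every tournament occurs as the relation "beats". All the blocks are classified by the same boundary, which compares the absolute values of the two slab coordinates. Their amplitudes can be made arbitrarily close to $\sqrt2$.

## 6 Conclusion and Discussion

Exclusive reliance on one feature does not imply that features are ordered. On datasets built from linear and slab blocks, the winner can be any function of the set of blocks present.

**How far do the results extend?** We assume fixed output weights, no biases and population gradients. Compared with [1, Theorem 1], our initialization is smaller, the width is limited to $d^{o(1)}$, and the noise is uniform instead of Gaussian. The proof needs $d$ to be exponentially large in a power of $1/\gamma$, and the extension to SGD is not quantitative. We report no experiments. Our results are compatible with the orderings observed for particular families of features in [1–3], and it remains open how often cycles occur in natural data.

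**Can decoys mitigate SB?** In Theorem 3, a nearly uninformative coordinate moves the network to the more robust feature. The decoy is built from the label alone and is not needed at test time. Our proof covers only shortcuts of small margin, so its usefulness elsewhere is an empirical question.

## Appendix A: Proof of Theorem 1

**Proof Sketch.** Until time $t_*=\alpha d^2$, the output is tiny and the neurons move almost independently.

- Lemma 1 shows that each neuron first moves towards the class mean.
- Lemma 2 shows that, in case (b), the pair with the highest score outgrows the others.
- Lemma 3 shows that the selected feature dominates every neuron at time $t_*$.
- Lemma 4 uses convexity to preserve this dominance forever.

Appendix A.1 proves these lemmas. Appendix A.2 derives the gradient formulas, and Appendix A.3 collects auxiliary results.

**Notation.** Constants $C$ depend only on the design. Terms $o(1)$ refer to $d\to\infty$ with $\gamma$ fixed, uniformly over neurons and trajectories. The *own class* of neuron $j$ is $y=s_j$. In Lemmas 1–3, 5 and 6 we fix a neuron, use the time $\tau=t/\alpha\in[0,d^2]$, and split $\theta_j/\alpha$ into four parts:

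- $b\in\mathbb R^m$ is $s_j$ times the weights on the linear coordinates.
- $u\in\mathbb R^n$ holds the weights on the slab coordinates that are nonzero on the own class.
- $u'\in\mathbb R^n$ holds the weights on the other slab coordinates.
- $\omega\in\mathbb R^d$ holds the weights on the noise coordinates.

With $\mathbf 1$ the all-ones vector, put
$$
Z=\omega\cdot z,\qquad \mu=\gamma\,\mathbf 1\cdot b,\qquad Y_0=b\cdot\zeta+Z,\qquad Y=\mu+Y_0,
$$
$$
U=\sum_i a_i\varepsilon_iu_i,\qquad U'=\sum_i a_i\varepsilon_iu_i',\qquad V=\|u\|_1+\|u'\|_1,\qquad J=\|(b,\omega,u')\|.
$$
In cases (b) and (c), let $c$ be the selected pair, $R=|u_c|$ and $N=\sum_{i\ne c}|u_i|$. In case (a), let $R=\gamma b$ and $N=\|u\|_1$.

In cases (b) and (c), divide the neurons into four *groups* by $(s_j,\operatorname{sgn}u_c(0))$. Divide the data into four matching *clusters* by $(y,\varepsilon_c)$. In case (a), use two groups and two clusters, given by $s_j$ and $y$.

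Call the initialization *good* if:

- every group has at least $k/8$ neurons;
- every neuron has $\|\omega(0)\|=1+o(1)$;
- every entry of $b(0),u(0),u'(0)$ has absolute value $d^{-1/2+o(1)}$.

The first condition fails with probability at most $4e^{-k/32}$, by the Chernoff bound. The second follows from Gaussian norm concentration. For the third, a standard Gaussian has absolute value in $[(k\log d)^{-1},k\log d]$ except with probability $O(1/(k\log d))$, and we take a union bound. From now on the initialization is good.

*Proof of Theorem 1.* Use the notation of Lemma 4. Let $f^{\parallel}$ be the network with weights $\theta_j-\theta_j^\perp$. It depends only on the selected feature. On $\mathcal X$ it has the sign encoded by that feature, and $|f^\parallel|\ge R_{\min}/8$ because every group has at least $k/8$ neurons. Lemma 4 gives $|f-f^\parallel|\le C\gamma R_{\min}$ on $\mathcal X$ for all $t\ge t_*$. This proves exclusive reliance. The same lemma shows that the loss tends to zero.

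In case (b), Lemma 4 also shows that $f$ is $CR_{\min}$-Lipschitz. Its margin is at least $R_{\min}/16$, which gives the robustness claim of Section 4.3. ∎

### A.1 Proof by Stages

Lemma 5 describes the early dynamics up to an error whose time integral is at most $d^{-2}$. By Lemma 5(i), $|u_i|\ge d^{-1}$ on $[0,d^2]$, so $u_i$ never changes sign. The error therefore contributes $O(d^{-2})$ to each integrated norm inequality below, and $O(d^{-1})$ to each integrated inequality for $\log|u_i|$ or $\log N$. All estimates have room for these terms, and we omit them.

**Lemma 1.** *For every constant $\tau_0$, at time $\tau_0$ we have*
$$
b=\tfrac{\gamma\tau_0}2\mathbf 1+o(1),\qquad \|\omega\|=1+o(1),\qquad |u_i|=d^{-1/2+o(1)},\qquad \|u'\|\le d^{-1/2+o(1)}.
$$

*Proof.* While $\|\omega\|\ge1/2$, Fact 1 gives $\mathbb P(|Y|\le2V)\le CV$. Outside this event, the signs $S,S'$ of Lemma 5 both equal $\operatorname{sgn}Y$. Also $\mathbb E[a_i\varepsilon_i\operatorname{sgn}Y]=0$. Hence (7) gives
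$$
\dot V\le CV,\qquad \|\dot b-\tfrac\gamma2\mathbf 1\|\le CV,\qquad \|\dot\omega\|\le C\sqrt V,
$$
where the last bound uses Cauchy–Schwarz. Grönwall's inequality gives $V\le d^{-1/2+o(1)}$. So $\omega$ moves by $o(1)$, and these bounds hold up to time $\tau_0$. The lower bound on $|u_i|$ follows from Lemma 5(i). ∎

**Lemma 2.** *In case (b), there is $K\ge1$, depending only on the design, such that the following holds for small $\gamma$. At some time $\tau_1\le d^{1/2+o(1)}$, we have $R\ge1$, $J\le KR$ and $N=o(R)$.*

*Proof.* Choose $\kappa>0$ with $2\kappa<\min_i\lambda_i$ and $3\kappa<\lambda_c-\lambda_i$ for all $i\ne c$. Take $\delta_1$ from Lemma 6 and assume $\gamma\le\delta_1$. Let $\beta=\gamma\tau/2$, and define $\tau_0$ by $\beta(\tau_0)=8/\delta_1$. For a constant $\eta\le\delta_1$ to be chosen, consider the conditions
$$
\|b-\beta\mathbf 1\|+\|\omega\|<\delta_1\beta,\qquad \|u\|_1<\eta\beta. \tag{3}
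$$
They hold at $\tau_0$ by Lemma 1. Let $\tau_1$ be the first later time at which one fails, or $d^2$ if neither does. On $[\tau_0,\tau_1]$, Lemma 6 gives
$$
\frac{d}{d\tau}\log|u_i|=\frac{\lambda_i\pm\kappa}{2\beta}=\frac{\lambda_i\pm\kappa}{\gamma\tau}. \tag{4}
$$
For small $\gamma$ this is at least $2/\tau$, so $R\ge d^{-1/2-o(1)}\tau^2$. Since $R\le\eta\beta$, we obtain $\tau_1\le d^{1/2+o(1)}$.

We next show that the second condition is the one that fails. Under (3), a noisy coordinate has weight at least $\beta/2$. So $Y$ has conditional density at most $C/\beta$ given $z$. Since $S=S'$ unless $|Y|\le2V$,
$$
\|\dot b-\tfrac\gamma2\mathbf 1\|+\|\dot\omega\|\le CV/\beta .
$$
By (4), $\int_{\tau_0}^{\tau_1}\|u\|_1/\beta\le C\|u(\tau_1)\|_1\le C\eta\beta(\tau_1)$. By Lemma 5(i), $\int_{\tau_0}^{\tau_1}\|u'\|_1/\beta=o(1)$. Thus, at $\tau_1$,
$$
\|b-\beta\mathbf 1\|+\|\omega\|\le2+C\eta\beta\le\delta_1\beta/2
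$$
for a small $\eta$ that depends only on the design. Therefore $\|u(\tau_1)\|_1=\eta\beta(\tau_1)$.

The slab weights started at size $d^{-1/2+o(1)}$. So the upper bound in (4) forces $\tau_1\ge d^{q}$ for some constant $q=q(\gamma)>0$. Subtracting two instances of (4) now gives
$$
N/R\le d^{o(1)}(\tau_1/\tau_0)^{-\kappa/\gamma}=o(1).
$$
Finally, $R\ge\eta\beta/2\to\infty$ and $J\le C\beta$ at $\tau_1$. Take $K=\max(1,2C/\eta)$. ∎

**Lemma 3.** *For small $\gamma$, at time $\tau=d^2$ we have $\|\omega\|+N+\|u'\|\le d$. In case (a), $R\ge\gamma^2d^2/8$. In cases (b) and (c), $d^2/16\le R\le d^2$ and $J\le C\gamma d^2$.*

*Proof.* **Step 1: the selected feature takes over.** Fix $\delta\in(0,1)$. We find a time $\tau_2\le d^{1/2+o(1)}$ at which $R\ge1$ and
$$
\|\omega\|+N\le\delta R\ \text{ in case (a)},\qquad J+N\le\delta R\ \text{ in cases (b) and (c)}.
$$
Only case (b) requires $\gamma$ to be small in terms of $\delta$.

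In case (a), apply Lemma 1 with a large constant $\tau_0$.

In case (c), $N=0$, $Y=Z$, and $J\le2$ by Lemma 5(ii). Formula (8) and Fact 1 give $\dot R\ge\min(1,R)/C$, so $\tau_2=O(\log d)$ suffices.

In case (b), start at $\tau_1$ and work while $J\le2KR$ and $N\le R/16$. For small $\gamma$, we have $|\mu|\le\gamma\sqrt m\,J\le R/8$. The variable $U$ takes finitely many values. Either $Y_0$ has a density, or $Y_0=0$ and $|Y+U|\ge3R/4$. In both situations (8) applies, and Fact 1 gives
$$
\dot R\ge\tfrac14\,\mathbb P(|Y_0|\le R/2)\ge\tfrac3{16}\min\Big(1,\frac R{4J}\Big)\ge\frac1{50K}.
$$
For $i\ne c$, the event in (8) implies $|Y+a_c\varepsilon_cu_c|\le2N$. This places $Y_0$ in one of at most $C$ fixed intervals of length $4N$, each at distance at least $R/2$ from zero. By Fact 1, $\dot N\le CN/R$.

Write $R_1,N_1$ for the values at $\tau_1$. These bounds and Lemma 5(ii) give
$$
N\le N_1(R/R_1)^{CK},\qquad J\le KR_1+CK\gamma\,(R-R_1).
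$$
For small $\gamma$, the working conditions therefore persist until $R=4KR_1/\delta$. At that time $N=o(R)$ and $J\le\delta R/2$. This stage lasts $O(R_1)\le d^{1/2+o(1)}$.

**Step 2: the other weights stay small.** Let $R_2=R(\tau_2)$. Since $\dot R\le1$, we have $R_2\le d^{1/2+o(1)}$. Define
$$
(\nu,S_0)=(\gamma^2/4,\ 1)\ \text{ in case (a)},\qquad(\nu,S_0)=(1/8,\ \varepsilon_c\operatorname{sgn}u_c)\ \text{ otherwise}.
$$
Work while $\|\omega\|+N\le2\delta R_2$ and, in cases (b) and (c), $J\le2\delta R$. Note that $R$ is nondecreasing by Lemma 5. For small $\delta$, we have $S=S_0$ outside the event $\mathcal E=\{|Z|\ge R/2\}$. By Fact 1,
$$
\mathbb P(\mathcal E)\le16\|\omega\|^4/R^4\le1/8,\qquad \mathbb E[|Z|\mathbf 1_{\mathcal E}]\le8\|\omega\|^4/R^3 .
$$
Now (7) gives $\dot R\ge\frac{\gamma^2}2(1-\mathbb P(\mathcal E))$ in case (a), and $\dot R\ge\frac14(1-4\mathbb P(\mathcal E))$ otherwise. Thus $\dot R\ge\nu$.

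The variable $S_0$ is uncorrelated with $Z$, and with $a_i\varepsilon_i$ for each unselected pair. So (7) and Lemma 5(iii) give
$$
\frac d{d\tau}(\|\omega\|+N)\le\frac{C\|\omega\|^3}{R^3}\le\frac{C\delta^3R_2^3}{(R_2+\nu(\tau-\tau_2))^3}.
$$
The integral of the right side is at most $C\delta^3R_2/\nu$. Choose $\delta$ so that this is at most $\delta R_2/2$.

In cases (b) and (c), this choice of $\delta$ does not depend on $\gamma$. For small $\gamma$, Lemma 5(ii) then gives $\dot J\le\delta\dot R$. So the working conditions persist until $\tau=d^2$.

At that time, $R\ge\nu d^2/2$ and $\|\omega\|+N+\|u'\|\le2R_2+1\le d$. In cases (b) and (c), $\dot R\le1/2$ gives $R\le d^2$, and Lemma 5(ii) gives $J\le C\gamma d^2$. ∎

We now return to the time $t$ and the unscaled weights $\theta_j$. Let $R_j$ and $b_j$ be the quantities $R$ and $b$ of neuron $j$ in these units, and let $R_{\min}=\min_jR_j$. Let $\theta_j^\perp$ be $\theta_j$ with the single weight that defines $R_j$ set to zero.

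**Lemma 4.** *For small $\gamma$ and all $t\ge t_*$, each $R_j$ is nondecreasing and*
$$
\max_j\sup_{x\in\mathcal X}|\theta_j^\perp\cdot x|\le C\gamma R_{\min}. \tag{5}
$$
*The loss tends to zero. In cases (b) and (c), we also have $\max_j\|\theta_j\|\le CR_{\min}$.*

*Proof.* Let $x^\circ$ be the projection of $x$ onto the noise coordinates and the unselected slab pairs. Define $\theta_j^\circ$ in the same way. On $\mathcal X$,
$$
|\theta_j^\perp\cdot x|\le C\|\theta_j^\perp\|+\sqrt d\,\|\theta_j^\circ\|. \tag{6}
$$
By Lemma 3, $\|\theta_j^\circ(t_*)\|\le t_*/d$, and (5) holds at $t_*$. We prove (5) on any interval starting at $t_*$ on which its left side is at most $R_{\min}/16$. For small $\gamma$, continuity then extends it to all time.

On such an interval, the own-class examples that activate a neuron are exactly those in its cluster. Let $G$ denote both a group and its cluster. For $j\in G$, (1) gives
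$$
\dot R_j=\gamma^2\,\mathbb E[g\mathbf 1_G]\ \text{ in case (a)},\qquad \dot R_j=\mathbb E[g\,a_c\mathbf 1_G]\ \text{ otherwise}.
$$
These rates are nonnegative and equal within each group. On cluster $G$, the margin $yf(x)$ equals
$$
F(x)=\frac1k\sum_{j\in G}\theta_j\cdot x-\frac1k\sum_{j:\,s_j=-y}\mathrm{ReLU}(\theta_j\cdot x),
$$
which is a concave function of $x$. Convexity of $\ell$ gives $g\,(F-r)\le\ell(r)-\ell(F)$ for every real $r$.

**Step 1: noise and unselected slabs.** The vector $\xi=k^{-1}\sum_jys_j\chi_j\theta_j$ is a supergradient of $F$ at $x$. Hence
$$
\frac1{2k}\frac d{dt}\sum_j\|\theta_j^\circ\|^2=\mathbb E[g\,\xi\cdot x^\circ]\le\mathbb E\big[g\,(F(x)-F(x-x^\circ))\big]\le\mathbb E\big[\ell(F(x-x^\circ))-\ell(F(x))\big].
$$
The function $\ell\circ F$ is convex, and $x^\circ$ has mean zero given the cluster and $x-x^\circ$. By Jensen's inequality, the right side is nonpositive. Therefore
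$$
\sqrt d\,\|\theta_j^\circ(t)\|\le\sqrt{k/d}\;t_*=o(t_*).
$$
In case (a), $\theta_j^\perp=\theta_j^\circ$, so (5) follows. Steps 2–4 concern cases (b) and (c).

**Step 2: the groups stay comparable.** Let $R_G$ be the mean of $R_j$ over $G$, and let $\bar R=\sum_GR_G$. Lemma 3 and the equal rates give $R_G/16\le R_j\le16R_G$ for $j\in G$.

The margins on $G$ equal $(|G|/k)a_cR_G\pm R_{\min}/16$, so they lie in $[R_G/16,\,3R_G]$. If $R_G>48R_{G'}$, every margin on $G$ exceeds every margin on $G'$. Then $g$ is no larger on $G$ than on $G'$. Since $\mathbb E[a_c\mathbf 1_G]$ is the same for all clusters, this gives $\dot R_G\le\dot R_{G'}$. So the inequality $R_G\le48R_{G'}$, which holds at $t_*$, persists. Consequently $\bar R$ and all the $R_j$ are at most $CR_{\min}$.

**Step 3: the remaining weights are small on average.** On cluster $G$, write $F=A+M-P$, where
$$
A=\frac{a_c}k\sum_{j\in G}R_j,\qquad M=\frac1k\sum_{j\in G}\theta_j^\perp\cdot x,\qquad P=\frac1k\sum_{j:\,s_j=-y}\mathrm{ReLU}(\theta_j\cdot x)\ge0 .
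$$
Let $H^2=k^{-1}\sum_j\|\theta_j^\perp\|^2$. When $s_j=-y$, we have $\theta_j\cdot x=\theta_j^\perp\cdot x$. So (1) gives $H\dot H=\mathbb E[g(M-P)]$.

Since the amplitudes are even functions, $\mathbb E[\zeta\mid a_c]=0$. Thus
$$
\bar M:=\mathbb E[M\mid y,\varepsilon_c,a_c]=\frac\gamma k\sum_{j\in G}\mathbf 1\cdot b_j .
$$
Convexity of $\ell$, monotonicity of $\ell$ and Jensen's inequality give, in turn,
$$
\mathbb E[g(M-P-\bar M)]\le\mathbb E[\ell(A+\bar M)-\ell(F)]\le\mathbb E[\ell(A+\bar M)-\ell(A+M)]\le0 .
$$
Using $a_c\ge1$, we conclude that
$$
H\dot H\le\mathbb E[g\bar M]\le\frac{\gamma\sqrt m}k\sum_j\|\theta_j^\perp\|\,\dot R_j\le\gamma\sqrt m\,H\,\frac{d\bar R}{dt}.
$$
Lemma 3 gives $H(t_*)\le C\gamma t_*$. Hence $H\le C\gamma\bar R$.

**Step 4: they are small for every neuron.** Let $j,j'$ be in the same group. Their own-class gradients agree, so
$$
\frac12\frac d{dt}\|\theta_j^\perp-\theta_{j'}^\perp\|^2=-\mathbb E\big[g\,\mathbf 1\{y=-s_j\}(\chi_j-\chi_{j'})(\theta_j\cdot x-\theta_{j'}\cdot x)\big]\le0,
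$$
by monotonicity of the subdifferential of ReLU. Each group has at least $k/8$ neurons, so at each time it contains one with $\|\theta_{j'}^\perp\|\le\sqrt8H$. Therefore every neuron satisfies
$$
\|\theta_j^\perp\|\le\sqrt8H+C\gamma t_*\le C\gamma R_{\min}.
$$
Together with (6) and Steps 1 and 2, this proves (5) and the bound on $\|\theta_j\|$.

**Step 5: the loss.** In all three cases, after $t_*$ the trajectory is a subgradient flow of $\mathbb E\,\ell(F(x))$, which is convex in the weights. So the loss is nonincreasing.

The margins on $G$ are at least $R_G/16>0$, and both losses satisfy $\ell\le2g$ at positive margins. If $R_G\to\infty$, the loss on $G$ tends to zero. Otherwise the loss on $G$ is integrable in time, because $\dot R_G\ge\gamma^2\,\mathbb E[g\mathbf 1_G]$. So the total loss has lower limit zero, and by monotonicity it tends to zero. ∎

### A.2 Closed-form Gradient Expressions

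**Lemma 5.** *For almost every $\tau\in[0,d^2]$, there are $S\in\operatorname{sgn}(Y+U)$ and $S'\in\operatorname{sgn}(Y+U')$, where $\operatorname{sgn}0=[-1,1]$, such that*
$$
\begin{aligned}
\dot b&=\tfrac\gamma2\mathbf 1+\tfrac14\mathbb E[(\gamma\mathbf 1+\zeta)(S-S')],&\qquad \dot\omega&=\tfrac14\mathbb E[z(S-S')],\\
\dot u_i&=\tfrac14\mathbb E[a_i\varepsilon_iS],& \dot u_i'&=-\tfrac14\mathbb E[a_i\varepsilon_iS'],
\end{aligned} \tag{7}
$$
*up to an error whose norm has time integral at most $d^{-2}$. Up to this error, the following hold.*

*(i) $|u_i|$ is nondecreasing and $|u_i'|$ is nonincreasing. If $\mathbb P(Y+U=0)=0$, then*
$$
\frac d{d\tau}|u_i|=\tfrac14\,\mathbb E\big[a_i\,\mathbf 1\{|Y+U-a_i\varepsilon_iu_i|<a_i|u_i|\}\big]. \tag{8}
$$

*(ii) $\dot J\le\gamma\sqrt m/2$.*

*(iii) $\omega\cdot\dot\omega\le\frac14\mathbb E[ZS]$.*

*Proof.* We have $0\le g\le2$ and $\|x\|\le C\sqrt d$. So for $t\le\alpha d^2$, (1) gives $\|\theta_j\|\le C\alpha d^{5/2}$ and $|f|\le C\alpha d^3<1$. In this range, both losses satisfy $|g-1|\le|f|$. Replacing $g$ by $1$ changes the velocity by at most $C\alpha d^{7/2}$. The integral of this error over $\tau\le d^2$ is at most $C\alpha d^{11/2}\le d^{-2}$.

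On the own class, the rescaled preactivation is $Y+U$, and we write $\chi_j=(1+S)/2$. On the other class, make the measure-preserving substitution $(z,\varepsilon)\mapsto(-z,-\varepsilon)$. The preactivation becomes $-(Y+U')$, and we write $\chi_j=(1-S')/2$. Substituting into (1) gives (7).

For (i), convexity of the absolute value and Jensen's inequality give
$$
\mathbb E[a_i\varepsilon_iu_iS]\ge\mathbb E|Y+U|-\mathbb E|Y+U-a_i\varepsilon_iu_i|\ge0 .
$$
The same argument gives $\mathbb E[a_i\varepsilon_iu_i'S']\ge0$. Averaging over $\varepsilon_i$ in (7) gives (8). The argument also gives $\mathbb E[ZS']\ge0$, which proves (iii).

For (ii), (7) yields
$$
J\dot J=\tfrac\gamma2\,\mathbf 1\cdot b+\tfrac14\mathbb E[YS]-\tfrac14\mathbb E|Y+U'| .
$$
Since $\mathbb E[YS]\le\mathbb E|Y|\le\mathbb E|Y+U'|$, the right side is at most $\gamma\sqrt m\,J/2$. ∎

**Lemma 6.** *Suppose that some linear coordinate is noisy. For every $\kappa>0$, there is $\delta_1\in(0,\frac12)$, depending only on $\kappa$ and the design, with the following property. If $\beta>0$, $\gamma\le\delta_1$, $\|b-\beta\mathbf 1\|+\|\omega\|\le\delta_1\beta$ and $\|u\|_1\le\delta_1\beta$, then (8) applies and its right side equals $(\lambda_i\pm\kappa)|u_i|/(2\beta)$.*

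*Proof.* The variable $Y$ has a density and $U$ takes finitely many values, so (8) applies.

Partition the range of the noisy variables $\zeta_l$ into finitely many boxes $Q$ on which their joint density and all amplitudes are constant. By evenness, we may assume that no side of a box has $0$ as an endpoint. Let $p_Q(h,\cdot)$ be the density of the measure $\mathbb P(\zeta\in Q,\ h\cdot\zeta\in\cdot\,)$.

For $h$ near $\mathbf 1$, the function $p_Q$ is uniformly bounded, and it is jointly continuous at $(\mathbf 1,0)$. Indeed, with one noisy coordinate it is a rescaled indicator of an interval with nonzero endpoints. With several, it is a convolution of at least two rescaled indicators, and rescaling is continuous in $L^2$. In particular, the limit (2) exists and equals $\sum_Qa_i(Q)^2p_Q(\mathbf 1,0)$. It is positive because $\sum_l\zeta_l$ is symmetric and unimodal.

Let $U_Q=\sum_{l\ne i}a_l(Q)\varepsilon_lu_l$. After conditioning on $(\varepsilon,z)$, the right side of (8) becomes
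$$
\frac1{4\beta}\sum_Qa_i(Q)\int_{-a_i(Q)|u_i|}^{a_i(Q)|u_i|}\mathbb E\,p_Q\Big(\frac b\beta,\ \frac{r-\mu-Z-U_Q}\beta\Big)\,dr .
$$
Here $r$, $\mu$ and $U_Q$ have absolute value at most $C\delta_1\beta$, and $\mathbb EZ^2\le\delta_1^2\beta^2$. By boundedness, continuity and Chebyshev's inequality, the expectation tends uniformly to $p_Q(\mathbf 1,0)$ as $\delta_1\to0$. ∎

### A.3 Miscellaneous Results

**Fact 1.** *Unless $Y_0=0$, it has a density, which at $r\ne0$ is at most $1/(2|r|)$. For every $r>0$,*
$$
\mathbb P(|Y_0|\le r)\ge\tfrac34\min(1,r/(2J)).
$$
*Moreover, $\mathbb EZ^4\le\|\omega\|^4$. If $\omega\neq0$, the density of $Z$ is at most $\sqrt3/\|\omega\|$.*

*Proof.* A sum of independent symmetric unimodal variables is symmetric and unimodal [20]. This gives the first bound, and shows that $r\mapsto\mathbb P(|Y_0|\le r)$ is concave. Since $\mathbb EY_0^2\le J^2$, Chebyshev's inequality gives $\mathbb P(|Y_0|\le2J)\ge3/4$, and the second bound follows. The fourth moment bound follows by expansion. Finally, $Z$ is log-concave with variance $\|\omega\|^2/3$, and a log-concave density on $\mathbb R$ with variance one is at most one [21, Lemma 5.5]. ∎

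**Corollary 2.** *In the setting of Theorem 1, fix a large $d$, a good initialization and a time $T$. Run SGD with step size $h$ and one fresh example per step. With probability tending to one as $h\to0$, every iterate whose index lies in $[\alpha d^2/h,\ T/h]$ relies $2C\gamma$-exclusively on the selected feature.*

*Proof.* The velocities allowed by (1) form a uniformly bounded convex set, which depends on the weights with closed graph. For such an inclusion, a uniform limit of Lipschitz curves whose positions and velocities approach the graph is a solution [22, Section 1.4].

The interpolated SGD path is the integral of allowed velocities at the iterates, plus a martingale. By Doob's inequality, the supremum of the martingale on $[0,T]$ tends to zero in probability. The Arzelà–Ascoli theorem and the cited result then show that the uniform distance from the SGD path to the set of trajectories tends to zero in probability.

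On $\mathcal X$ and for $t\ge t_*$, all trajectories satisfy $|f|\ge R_{\min}/16\ge\gamma^2t_*/256$. So their exclusive reliance carries over, with twice the tolerance, to every sufficiently close path. ∎
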